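\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcounter{step}[subsection]
\newcommand*{\step}{\refstepcounter{step}\medskip\textbf{\thestep. }}
\newcommand*{\EE}{\mathsf E}
\newcommand*{\PP}{\mathsf P}
\newcommand*{\eps}{\varepsilon}
\newcommand*{\ol}{\overline}
\newcommand*{\av}[1]{\langle #1\rangle}

\title{Sharp lower bounds for sequential tracking of non-Markov two-state
signals under weak Brownian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian motion is observed with drift $\pm\mu$. The sign is known initially
and changes at hidden times independent of the noise. A tracking rule pays for
the time it spends in error and for each switch to the wrong sign. For a
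symmetric Markov signal, the optimal discounted cost is $O(\mu^{-2}\log\mu)$ as
$\mu\to\infty$. We show that over all signals with no larger mean discounted
number of jumps, the minimax cost has the much larger order
$\mu^{-1}(\log\mu)^{-1/2}$, and we find it up to $O(\mu^{-2}\log\mu)$. Renewal
signals realise every intermediate power of $\mu$, up to a logarithmic factor.
A fixed positive fee for every switch, if not too large, reduces the gap between
the minimax and Markov costs to $O(\mu^{-2}\log\mu)$.
\end{abstract}

\section{Introduction}
We study how well one can follow a hidden $\{-1,1\}$-valued signal which,
multiplied by a constant $\mu$, is the drift of an observed Brownian motion. The
observer pays for the time during which the declared value is wrong, a fee $c_1$
for each switch, and a penalty $c_2>0$ for each switch to the wrong value. Costs
are discounted at rate $\alpha$. Muravlev, Urusov and Zhitlukhin \cite{MUZ}
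solved this problem for a symmetric Markov signal with jump intensity~$\lambda$.
Our question is how much of the performance of their rule can be retained, by
any rule, for other signals that jump no more often on average. We assume that
the signal is independent of the noise and that its initial value is known, and
we let $\mu\to\infty$.

Changepoint detection theory suggests that little should be lost, because the
worst-case delay in detecting a single change grows only logarithmically with
the mean time to a false alarm \cite{Lorden}. This expectation fails for the
classical criterion made of delays and false alarms, that is, for $c_1=0$. The
Markov cost is then $O(\mu^{-2}\log\mu)$, whereas we prove that the minimax cost
is asymptotically
\[
\frac{\lambda}{2\alpha\mu}\sqrt{\frac{c_2}{\log\mu}}.
\]
The lower bound holds even if the observer is told the law of the signal. The
reason is that a change may end just before the alarm that it has caused, and
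this turns the alarm into a false one. Collecting more evidence that the change
began gives no protection against this risk.

The main theorem gives the minimax cost up to $O(\mu^{-2}\log\mu)$, uniformly in
$0\le c_1\le(2\lambda+\alpha)^{-1}$. This covers all fees for which the rule of
\cite{MUZ} ever switches. For $c_1=0$ we obtain two further results. First, for a
stationary renewal signal whose holding times have a gamma distribution of shape
$s<1$, the optimal cost has exact order $(\mu^2\log\mu)^{-1/(2-s)}$. Thus the
Markov rate is lost as soon as the shape falls below the exponential value
$s=1$. Second, good performance on the Markov signal forces poor performance on
some other signal. In particular, the worst-case cost of the rule of \cite{MUZ}
is at least of order $(\log\mu)^{-2}$.

The lower bound in the main theorem comes from a signal that is usually constant
but, with a small probability, is a rapidly jumping Markov process. For the
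upper bound we construct a rule that waits until the evidence for a
\emph{return} of the signal is exceptionally weak. Its analysis rests on a
comparison inequality for a killed diffusion, which holds for every arrangement
of the jumps.

We now describe the closest earlier work besides \cite{MUZ}. The criterion with
$c_1=0$ was studied for Markov signals by Gapeev \cite{Gapeev10}; see also
\cite{Gapeev16}. Bayraktar and Ludkovski \cite{BL} treated Markov chains observed
through point processes, and Zhitlukhin \cite{Zh} treated a constant signal.
Without switching costs, Khasminskii and Zeitouni \cite{KZ} showed that the loss
per jump of a slowly moving chain is logarithmic. These papers work with a given
prior. Gafni, Iyengar and Zeevi \cite{GIZ} recently considered minimax tracking
of a piecewise constant mean with no assumption on the spacing of the changes.
Their loss is quadratic, with no penalty for a wrong switch, and their upper and
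lower bounds per change are again logarithmic. Changes of finite duration are
also studied in transient detection, for example in \cite{TBKN}, where the aim
is to maximise the probability of a timely alarm. We are not aware of an earlier
power-law lower bound for the tracking criterion considered here.

Section~\ref{sec:problem} sets up the problem and recalls what we need from
\cite{MUZ}. The results are stated in Section~\ref{sec:results} and proved in
Section~\ref{sec:proofs}. The comparison inequality is proved in the appendix.

\section{The problem}\label{sec:problem}
Let $W$ be a standard Brownian motion. A \emph{signal} is a c\`adl\`ag
$\{-1,1\}$-valued process $\theta$, independent of $W$, with $\theta_0=1$. One
observes
\[
X_t=\mu\int_0^t\theta_u\,du+W_t,\qquad t\ge0.
\]
A \emph{control} is a c\`adl\`ag $\{-1,1\}$-valued process $A$ with $A_{0-}=1$,
given by a non-anticipating functional of $X$. The law of $X$ is always locally
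equivalent to the Wiener measure, so one control can be applied to all signals.
We allow independent randomisation, although the controls constructed below do
not use it. For $\alpha>0$ put
\begin{align*}
D&=\EE\int_0^\infty e^{-\alpha t}I(A_t\ne\theta_t)\,dt,
&N&=\EE\sum_{t\ge0}e^{-\alpha t}I(\Delta A_t\ne0),\\
F&=\EE\sum_{t\ge0}e^{-\alpha t}I(\Delta A_t\ne0,\ A_t\ne\theta_t),
&S&=\EE\sum_{t>0}e^{-\alpha t}I(\Delta\theta_t\ne0).
\end{align*}
These measure the time in error, the switches, the wrong switches and the jumps
of the signal. Given $c_1\ge0$ and $c_2>0$, the cost from \cite{MUZ} and its
optimal value for a signal with known law are
\[
J(\theta,A)=D+c_1N+c_2F,\qquad V(\theta)=\inf_AJ(\theta,A).
\]

Let $\theta^\Lambda$ be the Markov signal that leaves each state with intensity
$\Lambda$, and write $V_\Lambda=V(\theta^\Lambda)$. In the notation of
\cite{MUZ}, $V_\lambda$ is $V^*(1,1)$. Since $S(\theta^\lambda)=\lambda/\alpha$,
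we compare $V_\lambda$ with the minimax cost
\[
R=\inf_A\sup_{\theta\in\Theta_\lambda}J(\theta,A),\qquad
\Theta_\lambda=\{\theta:S(\theta)\le\lambda/\alpha\}.
\]
The following three facts about Markov signals will be needed.

(i) For $\Lambda\ge\lambda$, consider the signal that equals $\theta^\Lambda$
with probability $\lambda/\Lambda$ and is constant otherwise. It belongs to
$\Theta_\lambda$, and therefore
\begin{equation}\label{eq:mixture}
\ol V:=\sup_{\Lambda\ge\lambda}\frac\lambda\Lambda V_\Lambda
\le\sup_{\theta\in\Theta_\lambda}V(\theta)\le R.
\end{equation}

(ii) The posterior mean $M$ of $\theta^\Lambda$ satisfies
\begin{equation}\label{eq:M}
dM_t=-2\Lambda M_t\,dt+\mu(1-M_t^2)\,d\ol W_t,\qquad M_0=1,
\end{equation}
where $\ol W$ is a Brownian motion, and $|M_t|<1$ for $t>0$. By Theorem~1 of
\cite{MUZ}, if $c_1<(2\Lambda+\alpha)^{-1}$, then for some $B\in(0,1)$ it is
optimal to switch from $1$ to $-1$ when $M$ reaches $-B$, and back when $M$
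reaches~$B$.

(iii) For the signal $\theta^\Lambda$ and any control with $N<\infty$,
\begin{equation}\label{eq:identity}
(2\Lambda+\alpha)D+N-2F=\Lambda/\alpha.
\end{equation}
Indeed, the conditional probability of error is $(1-A_tM_t)/2$, so integration
by parts for $e^{-\alpha t}A_tM_t$ gives
$0=1-(2\Lambda+\alpha)(\alpha^{-1}-2D)+2(N-2F)$. Thus in the Markov model $F$ is
determined by $D$ and $N$. For general signals no such relation holds.

\section{Solution of the problem}\label{sec:results}
\subsection{Main result}
We first define the cost per jump and the control that achieves it. Throughout,
\[
\kappa=2\mu^2,\qquad \ell=\log\mu,\qquad
H(b)=\int_0^b\frac{e^x-2+e^{-x}}{x^2}\,dx.
\]
The function $H$ is increasing and convex on $[0,\infty)$, with $H(b)\ge b$ and
$H(b)\sim e^b/b^2$ as $b\to\infty$. Let $b_*$ and $v$ be the unique positive
numbers satisfying
\begin{equation}\label{eq:v}
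v=c_1+\frac{H(b_*)}{\kappa},\qquad 2b_*H(b_*)\,v=c_2.
\end{equation}

For $b>1$ and $\mu>1$, put $y_0=-6\ell$ and $y_1=\log b$. The control $A=A^b$ is
driven by a statistic $Y$ that starts at $y_0$ and follows the equation
\begin{equation}\label{eq:Y}
dY_t=-2\mu A_t\,dX_t-\kappa e^{Y_t}\,dt+dK_t,
\end{equation}
where the increasing process $K$ reflects $Y$ upwards at $y_0$. Whenever $Y$
reaches $y_1$, the control changes sign and $Y$ restarts from $y_0$. The equation
is solved path by path, and it involves neither $\lambda$ nor $\alpha$.

Some jumps of the signal end an error of the control instead of starting one. We
count them by
\[
Q=\EE\sum_{t>0}e^{-\alpha t}I(\Delta\theta_t\ne0,\ A_{t-}\ne\theta_{t-})\le S.
\]

\begin{proposition}\label{pr:rule}
Let $\mu$ be sufficiently large, depending only on $\alpha$, and let $H=H(b)$
satisfy $\ell\le H\le\mu^2$. Then for the control $A^b$ and every signal with
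$S<\infty$,
\begin{align}
N&\le S-2Q+2F,\label{eq:N}\\
\kappa D&\le H(S-2Q)+7\ell S+8HF,\label{eq:D}\\
F&\le\frac{Q}{b(H-1)}+\frac{S+1}{\mu^3}.\label{eq:F}
\end{align}
\end{proposition}

Our main theorem shows that, with the right $b$, this control is minimax up to a
small remainder.

\begin{theorem}\label{th:main}
Fix $\lambda,\alpha,c_2>0$. There are constants $C$ and $\mu_0$ such that the
following holds for all $\mu\ge\mu_0$ and $0\le c_1\le(2\lambda+\alpha)^{-1}$.

(i) With $v$ given by \eqref{eq:v},
\[
\frac\lambda\alpha\,v-\frac{C}{\mu^2}\le\ol V\le R\le
\frac\lambda\alpha\,v+\frac{C\log\mu}{\mu^2}.
\]

(ii) If $H(b)=H(b_*)+\log\mu$, then for every signal $\theta$,
\[
J(\theta,A^b)\le\Bigl(v+\frac{5\log\mu}{\mu^2}\Bigr)S(\theta)+\frac1{\mu^2}.
\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\mu\to\infty$ with the other parameters fixed.

(i) If $c_1=0$, then $V_\lambda=O(\mu^{-2}\log\mu)$, while
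\[
R\sim\sup_{\theta\in\Theta_\lambda}V(\theta)\sim
\frac{\lambda}{2\alpha\mu}\sqrt{\frac{c_2}{\log\mu}}.
\]

(ii) If $0<c_1\le(2\lambda+\alpha)^{-1}$, then $R=V_\lambda+O(\mu^{-2}\log\mu)$.
\end{corollary}

For $c_1=0$, Theorem~\ref{th:main} determines $R$ with relative error
$O(\mu^{-1}\log^{3/2}\mu)$. We do not identify the next term.

\begin{remark}
Here is an informal explanation of \eqref{eq:v} and \eqref{eq:Y}, which is not
used in the proofs. Away from the reflecting barrier, $e^{-Y}/\kappa$ evolves as
the Shiryaev--Roberts statistic \cite{Shiryaev,Roberts} for a change from $-A$
\emph{back} to $A$. The control switches when this statistic is unusually small.
The barrier plays the same role as in Page's procedure \cite{Page}.

After a jump, the waiting time for the switch is nearly exponential with mean
$H/\kappa$. A lasting change therefore costs about $c_1+H/\kappa$ and uses one
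jump. A change that ends before the switch uses two jumps and provokes a wrong
switch with probability at most about $1/(bH)$. Equations \eqref{eq:v} make the
cost per jump the same in these two cases. A fixed fee $c_1>0$ makes lasting
changes expensive even at short delays, which explains part~(ii) of the
corollary.
\end{remark}

\subsection{Renewal signals and robustness}
In this subsection $c_1=0$. The signal that gives the lower bound in
Theorem~\ref{th:main} depends on $\mu$. To treat a fixed signal or a particular
control, we use the following statement about the first switching time $\tau$.
Let $\PP_\infty$, $\PP_u$ and $\PP_{u,r}$ correspond to the deterministic signals
with no jumps, with one jump at $u$, and with two jumps at $u<r$. Put
$h=(\mu^2\ell)^{-1}$.

\begin{proposition}\label{pr:three}
There is an absolute constant $\gamma_0>0$ with the following property. For all
sufficiently large $\mu$, every control, and all $u>0$ and $d\ge h$ with
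$u+d\le1$, at least one of these inequalities holds:
\begin{enumerate}[label=(\alph*),itemsep=0mm]
\item $\PP_\infty(\tau\le u+d)\ge\gamma_0$;
\item $\PP_u(\tau>u+d)\ge\gamma_0$;
\item $\int_u^{u+d}\PP_{u,r}(r<\tau\le u+d)\,dr\ge\gamma_0h$.
\end{enumerate}
\end{proposition}

Let $\xi>0$ have density $f$ and mean $1/\lambda$. The associated
\emph{stationary renewal signal} makes its first jump at a time with density
$\lambda\PP(\xi>t)$, and its later holding times are independent copies
of~$\xi$. Its jumps form a stationary point process of intensity $\lambda$, so
$S=\lambda/\alpha$. An exponential $\xi$ gives $\theta^\lambda$.

\begin{theorem}\label{th:renewal}
Fix $\lambda,\alpha,c_2>0$ and a stationary renewal signal $\theta$. Let $c_1=0$
and $\mu\to\infty$.

(i) If $f$ is bounded near zero, then $V(\theta)=O(\mu^{-2}\log\mu)$.

(ii) If $0<s<1$ and $t^{1-s}f(t)$ lies between two positive constants near zero,
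then $V(\theta)$ has exact order $(\mu^2\log\mu)^{-1/(2-s)}$.
\end{theorem}

Part (ii) covers gamma and Weibull distributions of shape $s<1$. The exponent
$2/(2-s)$ runs through the whole interval $(1,2)$.

\begin{theorem}\label{th:tradeoff}
Fix $\lambda,\alpha,c_2>0$ and let $c_1=0$. There is $\gamma>0$ such that, for
all sufficiently large $\mu$, all $\delta\in[\mu^{-2},\mu^{-1}]$ and every
control $A$,
\[
J(\theta^\lambda,A)\le\delta\quad\Longrightarrow\quad
\sup_{\theta\in\Theta_\lambda}J(\theta,A)\ge\frac{\gamma}{\delta\mu^2\log\mu}.
\]
In particular, a control that is optimal for $\theta^\lambda$ has worst-case cost
at least of order $(\log\mu)^{-2}$. Conversely, if $\delta=\mu^{-p}$ with a fixed
$p\in(1,2)$, then some control $A^b$ has cost $O(\delta)$ for $\theta^\lambda$
and worst-case cost $O(1/(\delta\mu^2\log\mu))$ over $\Theta_\lambda$.
\end{theorem}

\section{Proofs}\label{sec:proofs}
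Below, $\mu$ is sufficiently large. The positive constants $C$ and $\gamma$ may
change from line to line, but they do not depend on $\mu$, $c_1$, $b$ or the
control.

\subsection{Proofs of the auxiliary results}
\begin{proof}[Proof of Proposition~\ref{pr:rule}]
The three inequalities are affine in $D,N,F,S,Q$, so by conditioning on $\theta$
we may take the signal to be deterministic. The assumption on $H$ gives
$1<b\le3\ell$.

\step Let $U_t=I(A_t\ne\theta_t)$. Between switches, $Y$ is a reflected diffusion
with generator $\kappa L_\sigma$, where $\sigma=-A_t\theta_t=2U_t-1$ and
\begin{equation}\label{eq:L}
L_\sigma g(y)=g''(y)+(\sigma-e^y)g'(y).
\end{equation}
Its hitting times of $y_1$ have no atoms, so almost surely $A$ and $\theta$ never
jump together. Each passage from $y_0$ to $y_1$ requires an oscillation of $X$ of
size at least $(y_1-y_0)/(2\mu)$. As $X$ has bounded drift, it follows that
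$N<\infty$.

The upward jumps of $U$ have expected discounted number $(S-Q)+F$, and the
downward jumps $Q+(N-F)$. Integration by parts for $e^{-\alpha t}U_t$ gives
$S-2Q+2F-N=\alpha D$, which implies \eqref{eq:N}.

\step Write $z=e^y$ and $z_0=e^{y_0}=\mu^{-6}$. On $[y_0,y_1]$ define
\begin{equation}\label{eq:T}
T(y)=\int_z^b\frac{e^{x-z_0}-1}{x^2}\,dx,\qquad
\nu(y)=e^{y-z}T(y),\qquad
\psi(y)=\frac{e^z-1}{e^b-1}.
\end{equation}
Differentiation shows that
\[
L_1T=-1,\quad T'(y_0)=T(y_1)=0,\qquad L_{-1}\psi=0,\quad\psi(y_1)=1.
\]
Thus $T(y)/\kappa$ is the mean time to reach $y_1$ from $y$ when $\sigma=1$. Let
$\av g=\int g\nu\,dy/\int\nu\,dy$. By Lemma~\ref{lem} in the appendix, for every
continuous nondecreasing function $g$,
\begin{equation}\label{eq:comparison}
\EE[g(Y_t);A_t=a]\le\av g\,\PP(A_t=a),\qquad t>0,\quad a=\pm1.
\end{equation}
We will apply this to $-T$ and $\psi$, together with the estimates
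\begin{equation}\label{eq:estimates}
T(y_0)\le H+7\ell,\qquad \av T\ge H-1,\qquad \av\psi\le\frac1{b(H-1)}.
\end{equation}

The first estimate holds because
$T(y_0)\le H+\int_{z_0}^\infty(1-e^{-x})x^{-2}dx\le H+6\ell+1$. Next, Fubini's
theorem gives
\[
\int\nu\,dy=e^{-z_0}\int_0^{b-z_0}H'(x)\Bigl(\frac{x}{x+z_0}\Bigr)^2dx.
\]
Since $H'\le e^b\le\mu^3$ on $[0,b]$, this falls short of $H$ by at most
$z_0H+z_0\mu^3+2z_0\mu^3\log(b/z_0)$, which tends to zero. Hence
$\int\nu\,dy\ge H-1$. As $\int e^{y-z}dy\le1$, the Cauchy--Schwarz inequality
yields $\av T\ge\int\nu\,dy$, and the second estimate follows. The third one
follows from
\[
(e^b-1)\int\psi\nu\,dy
\le\int_0^b\frac{(e^x-1)(x-1+e^{-x})}{x^2}\,dx
\le\int_0^b\Bigl(\frac{e^x-1}{x}\Bigr)'dx\le\frac{e^b-1}{b}.
\]

\step Apply It\^o's formula to $e^{-\alpha t}U_tT(Y_t)$, which starts at zero and
tends to zero. Its drift is at most $-\kappa e^{-\alpha t}U_t$, and the
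reflection contributes nothing. The process $U_tT(Y_t)$ does not jump at a
correct switch. It rises by at most $T(y_0)$ at each upward jump of $U$, and it
falls by $T(Y_t)$ at each jump counted in $Q$. A given jump time $t$ of the
signal is counted in $Q$ on the event $\{A_t=-\theta_{t-}\}$, so
\eqref{eq:comparison} applies. Taking expectations, we find
\[
\kappa D\le T(y_0)(S-Q+F)-\av TQ.
\]
Together with \eqref{eq:estimates} and $1\le\ell\le H$, this proves \eqref{eq:D}.

\step Put $\chi(y)=\psi(y)+z_0(y_1-y)$. Both $\psi(y_0)$ and $\psi'(y_0)$ are at
most $z_0$, so
\begin{gather*}
\chi(y_1)=1,\qquad \chi(y_0)\le8\ell z_0,\qquad \chi'(y_0)\le0,\\
0\le\chi\le\psi+7\ell z_0,\qquad L_{-1}\chi\le z_0(1+b).
\end{gather*}
The process $(1-U_t)\chi(Y_t)$ falls by $1$ at a wrong switch. It jumps upwards
only at correct switches, by $\chi(y_0)$, and at the jumps counted in $Q$, by
$\chi(Y_t)$. The reflection term is nonpositive. Therefore It\^o's formula with
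discounting and \eqref{eq:comparison} give
\[
F\le\av\psi Q+8\ell z_0(Q+N)+\kappa z_0(1+b)/\alpha.
\]
The last term is $O(\ell\mu^{-4})$, and $Q+N\le S+2F$ by \eqref{eq:N}. Solving
for $F$ and using $\av\psi Q\le S$, we get $F\le\av\psi Q+\mu^{-3}(S+1)$. Now
\eqref{eq:F} follows from \eqref{eq:estimates}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:three}]
One of the events $\{\tau\le u+h\}$, $\{u+h<\tau\le u+d\}$ and $\{\tau>u+d\}$ has
$\PP_u$-probability at least $1/3$. If it is the last one, then (b) holds.

Suppose it is the first one. The density of $\PP_u$ with respect to $\PP_\infty$
at time $u+h$ has second moment $e^{4\mu^2h}\le e$. By the Cauchy--Schwarz
inequality, $\PP_\infty(\tau\le u+h)\ge1/(9e)$, which gives (a).

Suppose it is the second one. The density of $\PP_{u,r}$ with respect to $\PP_u$
at time $t\ge r$ is $e^{2\mu(X_t-X_r)}$. By optional stopping and Fubini's
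theorem, the integral in (c) equals
\[
\EE_u\biggl[\int_u^\tau e^{2\mu(W_\tau-W_r)-2\mu^2(\tau-r)}\,dr;\
u<\tau\le u+d\biggr].
\]
By L\'evy's modulus of continuity theorem, with probability at least $5/6$ all
increments of $W$ over subintervals of $[0,1]$ of length at most $h$ are bounded
in absolute value by $2\sqrt{h\log(1/h)}\le4/\mu$. On the intersection of this
event with $\{u+h<\tau\le u+d\}$, the integrand is at least $e^{-10}$ for
$r\in[\tau-h,\tau]$. So (c) holds with $\gamma_0=e^{-10}/6$.
\end{proof}

\subsection{Proof of the main theorem}
\step Write $H_*=H(b_*)$. Equations \eqref{eq:v} imply $b_*H_*^2\le c_2\mu^2$ and
$vH_*=c_2/(2b_*)$. Treating the cases $b_*\le1$ and $b_*>1$ separately, we obtain
\begin{equation}\label{eq:sizes}
H_*\le C\mu,\qquad v\le c_1+C/\mu,\qquad vH_*\le C.
\end{equation}
Also, $b_*\le H_*\le\kappa v$ gives $2(\kappa v)^3\ge\kappa c_2$. Hence
$\kappa v\to\infty$ uniformly in~$c_1$.

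\step We prove (ii), which also gives the upper bound in (i). We may assume
$S<\infty$. By \eqref{eq:sizes}, Proposition~\ref{pr:rule} applies with
$H=H_*+\ell$. Put $\hat v=c_1+H/\kappa=v+\ell/\kappa$. From \eqref{eq:N} and
\eqref{eq:D},
\[
J(\theta,A^b)\le\hat v(S-2Q)+\frac{7\ell}\kappa S+(c_2+8\hat v)F.
\]
For $\ell\ge5$ we have
\[
2\hat v\,b(H-1)\ge2vb_*H_*+2\hat v(\ell-1)\ge c_2+8\hat v.
\]
So after \eqref{eq:F} is substituted, the coefficient of $Q$ is nonpositive. Thus
\[
J(\theta,A^b)\le\Bigl(v+\frac{8\ell}\kappa\Bigr)S+\frac{C(S+1)}{\mu^3},
\]
and (ii) follows.

\step We turn to the lower bound. If $0<c_1\le(2\lambda+\alpha)^{-1}$, then every
control of finite cost has $N<\infty$, and \eqref{eq:identity} gives
\begin{equation}\label{eq:fee}
V_\lambda\ge c_1\lambda/\alpha.
\end{equation}
Let $c_0=\frac13\min\{(2\lambda+\alpha)^{-1},c_2/8\}$. When $c_1>c_0$, we have
$H_*\le C$ by \eqref{eq:sizes}, so $v\le c_1+C/\mu^2$ and \eqref{eq:fee} is
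enough.

From now on $c_1\le c_0$. Define $\beta$, $\Lambda$ and $\eps$ by
\[
\beta=v\Bigl(1+\frac{H_*}{b_*H'(b_*)}\Bigr)=\frac1{2\Lambda+\alpha},
\qquad \eps=\frac\Lambda\kappa.
\]
By the convexity of $H$ and \eqref{eq:sizes}, $c_1<v<\beta\le2v\le3c_0$. In
particular $\Lambda\ge\lambda$ and $\eps\le1/(2\kappa\beta)\le1/8$. It remains to
show that
\begin{equation}\label{eq:goal}
V_\Lambda\ge\frac\Lambda\alpha\Bigl(v-\frac C{\mu^2}\Bigr).
\end{equation}

Take the optimal control for $\theta^\Lambda$, with threshold $B$. For this
control $F=(1-B)N/2$, so by \eqref{eq:identity}
\begin{equation}\label{eq:gain}
V_\Lambda=\frac{\beta\Lambda}\alpha-gN,\qquad
g=\beta B-c_1-\frac{c_2}2(1-B).
\end{equation}
If $g\le0$, then \eqref{eq:goal} holds. We therefore assume $g>0$, which forces
$1-B<2\beta/c_2\le1/4$. Put $\zeta=2\eps/(1-B)$, so that $\zeta\ge8\eps$.

\step In this step we bound $N$. The scale and speed densities of \eqref{eq:M}
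are
\[
p'(x)=\exp\Bigl(\frac{4\eps}{1-x^2}\Bigr),\qquad
\rho(x)=\frac4{\kappa(1-x^2)^2p'(x)}.
\]
Let $u(-1)=0$ and $u'(x)=p'(x)\int_{-1}^x\rho(y)\,dy$. By l'H\^opital's rule,
$u'$ is bounded near $-1$. The function $u$ is nonnegative, and the generator of
$M$ maps it to the constant $1$. The process $-AM$ has the same generator between
switches. It starts at $-1$, stays in $[-1,B]$, and jumps from $B$ to $-B$ at
each switch. Hence It\^o's formula for $e^{-\alpha t}u(-A_tM_t)$ yields
\[
N\le\frac1{\alpha\Gamma},\qquad
\Gamma=u(B)-u(-B)=\int_0^Bp'(x)\,dx\int_{-1}^1\rho(x)\,dx.
\]
For $x\in[0,1)$ substitute $z=2\eps/(1-x)$. Since
$z\le4\eps/(1-x^2)\le z+2\eps$,
\[
\int_0^Bp'(x)\,dx\ge2\eps\int_{2\eps}^\zeta\frac{e^z}{z^2}\,dz,\qquad
\int_{-1}^1\rho(x)\,dx\ge
\frac{e^{-2\eps}}{\kappa\eps}\int_{2\eps}^\infty e^{-z}dz
=\frac{e^{-4\eps}}\Lambda.
\]
Moreover,
\[
\int_{2\eps}^\zeta\frac{e^z}{z^2}\,dz
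=\frac B{2\eps}+H(\zeta)-H(2\eps)+\int_{2\eps}^\zeta\frac{1-e^{-z}}{z^2}\,dz.
\]
The last integral is at least $\int_{2\eps}^{8\eps}(2z)^{-1}dz=\log2$, and
$\log2>H(1/4)\ge H(2\eps)$. Consequently,
\begin{equation}\label{eq:Nbound}
N\le\frac\Lambda\alpha\cdot\frac{e^{4\eps}}{B+2\eps H(\zeta)}.
\end{equation}

\step Finally we bound $g$. By \eqref{eq:v} and the choice of $\beta$, the convex
function $z\mapsto(\beta-v)H(z)+c_2/(2z)$ has zero derivative at $b_*$, where its
value is $\beta H_*$. Therefore
\[
\frac{c_2}2(1-B)=2\eps\,\frac{c_2}{2\zeta}
\ge2\eps\beta H_*-2\eps(\beta-v)H(\zeta).
\]
Here $2\eps\beta H_*=(1-\alpha\beta)(v-c_1)$. Using $\beta B-v\le(\beta-v)B$, we
arrive at
\[
g\le(\beta-v)\bigl(B+2\eps H(\zeta)\bigr)+\alpha\beta(v-c_1).
\]
By \eqref{eq:sizes}, $\beta(v-c_1)\le2vH_*/\kappa\le C/\mu^2$. Also $B\ge3/4$ and
$(e^{4\eps}-1)\beta\le8\eps\beta\le4/\kappa$. Thus \eqref{eq:Nbound} gives
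$gN\le(\Lambda/\alpha)(\beta-v+C/\mu^2)$. Substituting this into \eqref{eq:gain}
proves \eqref{eq:goal} and the theorem.\qed

\subsection{Proofs of the remaining results}
\begin{proof}[Proof of Theorem~\ref{th:renewal}]
We start with the upper bounds. Take $A^b$ with $\ell\le H=H(b)\le\mu^2$, and put
$d=H/\kappa$. Let $\eta_1<\eta_2<\dots$ be the jump times of the signal, and
$\eta_0=0$.

Suppose the control is wrong just before $\eta_n$. Then either it made a wrong
switch in $(\eta_{n-1},\eta_n)$, or $n\ge2$ and it was wrong throughout this
interval. By \eqref{eq:estimates}, $T/\kappa\le8d$. So by Markov's inequality the
second event has probability at most $1\wedge(8d/(\eta_n-\eta_{n-1}))$, given
$\theta$. Since $\eta_n-\eta_{n-1}$ is independent of $\eta_{n-1}$, summation
over $n$ gives
\[
Q\le F+S\omega(d),\qquad \omega(d)=\EE\bigl[1\wedge(8d/\xi)\bigr].
\]
Inserting this into \eqref{eq:F} and then using \eqref{eq:D}, we obtain
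\begin{equation}\label{eq:renewal-up}
J(\theta,A^b)\le C\Bigl(d+\frac{\omega(d)}{b\mu^2d}\Bigr).
\end{equation}

If $f$ is bounded near zero, then $\omega(d)\le Cd\ell$, and hence
\begin{equation}\label{eq:bounded}
J(\theta,A^b)\le CH/\mu^2.
\end{equation}
The choice $H=\ell$ proves (i). In case (ii) we have $\omega(d)\le Cd^s$. Choose
$d=h^{1/(2-s)}$. Then $H$ lies in the permitted range and
$b\ge\log H\ge\gamma\ell$. The right-hand side of \eqref{eq:renewal-up} is at
most $C(d+hd^{s-1})=2Cd$.

For the lower bound, choose $t_0\in(0,1]$ such that $\PP(\xi>t_0)>0$ and
$f(t)\ge\gamma t^{s-1}$ on $(0,t_0]$. On $[0,t_0]$, the signal has no jumps with
probability at least $\gamma$. It has exactly one jump, at $u$, with density
\[
\lambda\PP(\xi>u)\,\PP(\xi>t_0-u)\ge\gamma,
\]
and exactly two jumps, at $u<r$, with density
\[
\lambda\PP(\xi>u)\,f(r-u)\,\PP(\xi>t_0-r)\ge\gamma(r-u)^{s-1}.
\]
In the first case any first switch before $t_0$ is wrong. In the second, the
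control is wrong from $u$ until $\tau\wedge t_0$. In the third, a first switch in
$(r,t_0]$ is wrong. So for every control and every $d\in[h,t_0/2]$,
\begin{multline}\label{eq:renewal-low}
J(\theta,A)\ge\gamma\int_0^{t_0/2}\biggl[\PP_\infty(\tau\le u+d)
+d\cdot\PP_u(\tau>u+d)\\
+d^{s-1}\int_u^{u+d}\PP_{u,r}(r<\tau\le u+d)\,dr\biggr]du.
\end{multline}
By Proposition~\ref{pr:three}, the right-hand side is at least
$\gamma\min\{d,hd^{s-1}\}$. Taking $d=h^{1/(2-s)}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tradeoff}]
Inequality \eqref{eq:renewal-low} also holds for $\theta^\lambda$, with $s=1$ and
$t_0=1$. If (a) or (b) of Proposition~\ref{pr:three} held for every
$u\in(0,1/2]$, it would give $J(\theta^\lambda,A)\ge\gamma_1d$, with a constant
$\gamma_1\in(0,1)$ independent of $d$. Take $d=2\delta/\gamma_1$, which lies in
$[h,1/2]$ for large $\mu$. Since $J(\theta^\lambda,A)\le\delta$, inequality (c)
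must hold for some $u$. Hence for some $r\in(u,u+d)$,
\[
\PP_{u,r}(r<\tau\le u+d)\ge\gamma_0h/d.
\]
Let $\theta$ jump at $u$ and $r$ with probability $1\wedge(\lambda/(2\alpha))$,
and let it be constant otherwise. Then $\theta\in\Theta_\lambda$ and
$J(\theta,A)\ge\gamma h/\delta$, as required. For a control that is optimal for
$\theta^\lambda$, Theorem~\ref{th:renewal}(i) allows us to take
$\delta=C\ell/\mu^2$.

For the converse, take $H(b)=\kappa\delta=2\mu^{2-p}$, so that $b\ge(2-p)\ell$.
The cost for $\theta^\lambda$ is $O(\delta)$ by \eqref{eq:bounded}. For any
$\theta\in\Theta_\lambda$, Proposition~\ref{pr:rule} with $0\le Q\le S$ gives
$J(\theta,A^b)\le C(\mu^{-p}+\mu^{p-2}/\ell)$. The second term dominates because
$p>1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $c_1=0$, then \eqref{eq:v} becomes $b_*H_*^2=c_2\mu^2$ and
$v=(2\mu)^{-1}\sqrt{c_2/b_*}$. Since $H(b)\sim e^b/b^2$, we have
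$b_*\sim\log\mu$. Part (i) now follows from Theorems~\ref{th:main} and
\ref{th:renewal}(i) and from \eqref{eq:mixture}. If $c_1>0$ is fixed, then
$v=c_1+O(\mu^{-2})$ by \eqref{eq:sizes}. Part (ii) follows from
Theorem~\ref{th:main}, \eqref{eq:fee} and $V_\lambda\le R$.
\end{proof}

\appendix
\section*{Appendix: A comparison inequality for the process $Y$}
We show here that no arrangement of jumps can make $Y_t$, given $A_t$,
stochastically larger than a variable with density proportional to $\nu$. This
density plays a role similar to that of the quasi-stationary distribution in
Pollak's work \cite{Pollak}. Preservation of monotone likelihood ratios is a
classical idea from total positivity \cite{Karlin}. What has to be checked in our
case is that a single density serves for both signs of the drift.

\begin{lemma}\label{lem}
Let $\theta$ be deterministic, let $A=A^b$, and let $\nu$ be given by
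\eqref{eq:T}. Then \eqref{eq:comparison} holds for every continuous nondecreasing
function $g$ on $[y_0,y_1]$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the closure in $L^2[y_0,y_1]$ of the set of functions
$\nu G$, where $G$ is continuous, nonnegative and nonincreasing. By Chebyshev's
integral inequality,
\begin{equation}\label{eq:cheb}
\int(g-\av g)\,\pi\,dy\le0\qquad\text{for all }\pi\in\mathcal K.
\end{equation}
Fix $\sigma=\pm1$. Let $P_t$ be the semigroup of the diffusion with generator
$L_\sigma$ from \eqref{eq:L}, reflected at $y_0$ and killed at $y_1$. It is
symmetric with respect to the weight $m(y)=\exp(\sigma y-e^y)$, so it carries an
initial density $\pi$ to $mP_t(\pi/m)$. We claim that this map preserves
$\mathcal K$.

Put $\phi=\nu/m$ and $q=L_\sigma\phi/\phi$. Using $L_1T=-1$, we find
\[
\begin{aligned}
\phi&=T,& q&=-\frac1T&&\text{if }\sigma=1,\\
\phi&=e^{2y}T,& q&=-\frac1T+\frac{2T'}T+2(1-e^y)&&\text{if }\sigma=-1.
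\end{aligned}
\]
The function $-T'=(e^{z-z_0}-1)/z$ is nonnegative and increasing. So in both
cases $q$ is decreasing on $[y_0,y_1)$ and $q\le2$. Moreover, $\phi'(y_0)\ge0$,
$\phi(y_1)=0$ and $\phi'(y_1)<0$.

Let $r>2$, let $G$ be as above, and put $f=\int_0^\infty e^{-rt}P_t(\phi G)\,dt$.
Then $f$ is a nonnegative $C^2$ solution of
\[
rf-L_\sigma f=\phi G,\qquad f'(y_0)=f(y_1)=0.
\]
The ratio $u=f/\phi$ extends continuously to $y_1$. The function
$w=m(f'\phi-f\phi')=m\phi^2u'$ satisfies
\[
w(y_0)\le0,\qquad w(y_1)=0,\qquad w'=m\phi^2\bigl[(r-q)u-G\bigr].
\]
Suppose that $w>0$ somewhere, and take a maximal open interval on which this is
so. Then $w$ vanishes at both ends of the interval. Inside it $u$ increases, so
$(r-q)u-G$ is nondecreasing. Hence $w'$ can change sign only from negative to
positive, which is incompatible with $w>0$. Therefore $u$ is nonincreasing.

Thus every resolvent with $r>2$ maps the set of functions $\phi G$ into itself.
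The claim follows from Hille's formula
$P_t=\lim_{n\to\infty}(1-tL_\sigma/n)^{-n}$, in which the limit is strong in
$L^2$.

Now let $\sigma$ be any deterministic piecewise constant function of time.
Applying the claim on each interval of constancy and then using \eqref{eq:cheb},
we see that the killed diffusion satisfies
\begin{equation}\label{eq:killed}
\EE\bigl[g(Y_t)-\av g;\ Y\text{ is not killed by time }t\bigr]\le0
\end{equation}
whenever its initial density lies in $\mathcal K$. For $t>0$, the left-hand side
computed for a deterministic initial point is bounded and continuous in that
point. Since $\mathcal K$ contains probability densities that concentrate at
$y_0$, inequality \eqref{eq:killed} also holds for $Y_0=y_0$.

Finally, let $\tau_1<\tau_2<\dots$ be the switching times of $A^b$, and
$\tau_0=0$. Given the past at $\tau_n$, the process $Y$ on $[\tau_n,\tau_{n+1})$
is a killed diffusion of this kind. It starts from $y_0$, runs at speed $\kappa$,
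and has the deterministic sign $\sigma=(-1)^{n+1}\theta$. Hence
$\EE[g(Y_t)-\av g;\ \tau_n<t<\tau_{n+1}]\le0$. Summing over those $n$ for which
$(-1)^n=a$ proves \eqref{eq:comparison}.
\end{proof}

\end{document}
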